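\documentclass{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\begin{document}
\title{Estimation of Non-stationary Service Curves of Super-additive Systems: The Trade-off Between Probes and Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The transient performance of a network is described by a bivariate service curve. Measuring this curve is difficult because network service is super-additive: burst probes can overestimate it, and two-phase minimal probing can underestimate it by an amount that repetitions do not reduce. This paper shows that super-additivity also allows the entire curve to be measured with few probes. We consider discrete-time min-plus linear systems with bounded, integer-valued, super-additive service of arbitrary distribution, where each probe sees an independent replica. For a horizon of $T$ slots and any number of phases $r$, a deterministic method finds, with high confidence, a service curve with violation probability $\varepsilon$ from $T^{2/(r(r+1))}/(\varepsilon\delta^2)$ probes, up to logarithms and a polynomial in $r$. On every interval, the estimate is at least the true service quantile of that interval shortened by a fraction $\delta$, taken at a probability of order $\varepsilon\delta/(r\log^2T)$. The exponent of $T$ is optimal among deterministic methods for every $r$, already for two links in series. For fixed accuracy and polynomially bounded service, $\Theta(\sqrt{\log T/\log\log T})$ phases are therefore necessary and sufficient for such methods to use polylogarithmically many probes. For one and two phases, the orders $T/\varepsilon$ and $T^{1/3}/\varepsilon$ are optimal among randomized methods as well.
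\end{abstract}

\section{Introduction}
\label{sec:introduction}
A network that wakes from a sleep state offers a service that changes with the time since wake-up. Short flows see mostly this transient service. To predict their backlog, one needs the service $S(\tau,t)$ for all intervals $(\tau,t]$ up to some horizon $T$. In a production network, it has to be inferred by sending probe traffic and observing the departures.

The network calculus treats this task as the identification of a min-plus linear system. Liebeherr, Fidler, and Valaee developed the approach for time-invariant systems~\cite{liebeherr}. It was extended to stationary random service in~\cite{luebben} and applied to flow control in~\cite{luebbentcp}. Becker and Fidler~\cite{beckeritc,becker} introduced non-stationary service curves and posed the problem of estimating them. They found that the service of links in series is super-additive, so that a network can deliver more in an interval if it was loaded beforehand. Their minimal probing method deals with this effect in two phases. The first phase measures the burst response, and the second sends a probe of the measured shape.

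Minimal probing yields a conservative estimate together with a bound on its error. The error is, however, fixed by the network and can be as large as the service itself. Also, each probe is designed for one time $t$. The obvious alternative is to send a burst into the empty system at each possible starting time, which takes $T$ different probes. This leaves two questions. Can the whole curve of a random network be estimated to a prescribed accuracy with far fewer probes? And how much is gained by a second phase, or by further ones?

In this work, we answer both questions for bounded super-additive service that can be probed in independent replicas. We assume nothing about stationarity, dependence over time, or the number of links. Accuracy is measured against the quantiles of the true service, with a relative tolerance in the interval length and a logarithmic margin in the probability. We show that neither can be dropped. The results are as follows.
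\begin{itemize}
\item A method with $r$ phases, called sieve probing, estimates the entire curve with a number of probes that grows as $T^{2/(r(r+1))}$, up to logarithms (Th.~\ref{th:upper}). For $r=1,2,3,4$ this is $T$, $T^{1/3}$, $T^{1/6}$, $T^{1/10}$. With sufficiently many phases it is polylogarithmic in $T$.
\item No deterministic method has a smaller exponent, for any $r$. This holds even if the network is known to consist of a time-variant link followed by a constant rate link (Th.~\ref{th:lower}).
\item Randomized methods need at least order $T^{1/(2^r-1)}/\varepsilon$ probes for violation probability $\varepsilon$ and large $T$ (Th.~\ref{th:lower}). This matches the upper bound for $r\le2$. Whether randomization helps for $r\ge3$ remains open.
\end{itemize}

The paper is organized as follows. Sec.~\ref{sec:model} specifies the model and the notion of accuracy. Sec.~\ref{sec:estimation} develops sieve probing, and Sec.~\ref{sec:limits} derives the lower bounds. Related techniques are credited in these sections. Sec.~\ref{sec:conclusion} concludes, and the appendix contains the remaining proofs.

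\section{Service Model and Estimation Problem}
\label{sec:model}
We first define the systems and the probing schemes (Sec.~\ref{sec:processes}), and then state what an estimate has to achieve (Sec.~\ref{sec:tight}).

\subsection{Super-additive Service Processes}
\label{sec:processes}
Time is discrete, $t\in\{0,\dots,T\}$ with $T\ge2$, and slot $j$ is the interval $(j-1,j]$. Cumulative arrivals $A(t)$ are real-valued and non-decreasing with $A(0)=0$. We write $A(\tau,t)=A(t)-A(\tau)$. As in~\cite{becker}, the system is min-plus linear~\cite{chang}, i.e., its departures are
\begin{equation}
D(t)=\min_{\tau\in[0,t]}\{A(\tau)+S(\tau,t)\}.
\label{eq:linear}
\end{equation}
The backlog $B(t)=A(t)-D(t)$ is therefore
\begin{equation}
B(t)=\max_{\tau\in[0,t]}\{A(\tau,t)-S(\tau,t)\}.
\label{eq:backlog}
\end{equation}

The service process $S$ is random. Each sample path is non-negative, has $S(t,t)=0$, and is super-additive:
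\begin{equation*}
S(s,t)\ge S(s,\tau)+S(\tau,t),\qquad s\le\tau\le t.
\end{equation*}
In particular, enlarging an interval never reduces its service. We call $S$ \emph{admissible} if, in addition, its values are integers, e.g., bits, and are at most a known number $M\ge2$.

Work-conserving links with random capacity and random sleep are additive, and latency-rate servers are super-additive. Further, if $f$ and $g$ are super-additive and vanish on the diagonal, then $\min\{f,g\}$ and $f\otimes g(s,t)=\min_{\tau\in[s,t]}\{f(s,\tau)+g(\tau,t)\}$ are super-additive~\cite[Lems.~1 and~2]{becker}. The model thus covers any number of such elements in series.

Two inequalities are used throughout. For $u<t$,
\begin{align}
D(t)&\le A(u)+S(u,t),\label{eq:upper}\\
D(t)&\ge\min\{A(u+1),\,D(u)+S(u,t)\}.\label{eq:lower}
\end{align}
The first is one term of Eq.~\eqref{eq:linear} and also holds for $u=t$. For the second, the terms with $\tau>u$ are at least $A(u+1)$. By super-additivity, those with $\tau\le u$ are at least $A(\tau)+S(\tau,u)+S(u,t)\ge D(u)+S(u,t)$. Eq.~\eqref{eq:lower} implies that $D$ is non-decreasing. It also shows that a burst which finds the system empty is not hindered by earlier traffic. This property is a counterpart of separability in the framework of Baccelli and Foss~\cite{baccelli}.

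A \emph{probe} is an arrival function that is applied to a new, independent replica of $S$, e.g., after the next regeneration point. Its response is $D(0),\dots,D(T)$. An \emph{$r$-phase scheme} selects a batch of probes in each of $r$ phases, using only the responses of earlier phases. It \emph{uses $K$ probes} if the total, including repetitions, never exceeds $K\ge1$. It is \emph{deterministic} if it uses no random numbers of its own.

\subsection{Valid and Tight Service Curves}
\label{sec:tight}
We call a function $\mathcal S$ \emph{$\varepsilon$-valid} if for every $t$
\begin{equation}
\mathsf P[S(\tau,t)\ge\mathcal S(\tau,t),\ \forall\tau\in[0,t]]\ge1-\varepsilon.
\label{eq:valid}
\end{equation}
This is the condition for a non-stationary service curve in~\cite{becker}. Every $\varepsilon$-valid function is bounded by the quantile
\begin{equation*}
Q^{\varepsilon}(\tau,t)=\max\{x\in\mathbb Z:\mathsf P[S(\tau,t)<x]\le\varepsilon\},
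\end{equation*}
which serves as the analytical upper bound in~\cite{becker}. We ask for a corresponding lower bound. For $\gamma,\delta\in[0,1)$, we call $\mathcal S$ \emph{$(\gamma,\delta)$-tight} if for all $\tau\le t$
\begin{equation}
\mathcal S(\tau,t)\ge Q^{\gamma}(\tau_\delta,t),\qquad \tau_\delta=\tau+\lfloor\delta(t-\tau)\rfloor.
\label{eq:tight}
\end{equation}
The tolerance is proportional to the interval length, and there is no additive error. A valid and tight curve gives two-sided information on the transient backlog.

\begin{lem}[Performance Bounds]
\label{lem:performance}
Let $S$ be admissible and let $\mathcal S$ be $\varepsilon$-valid and $(\gamma,\delta)$-tight. Fix $t$ and deterministic arrivals $A,A'$ with $A(\tau,t)\le A'(\tau_\delta,t)$ for all $\tau\le t$. Denote by $B_A^{\varepsilon}(t)$ the $(1-\varepsilon)$-quantile of the backlog under $A$. Then
\begin{equation*}
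B_A^{\varepsilon}(t)\le\max_{\tau\in[0,t]}\{A(\tau,t)-\mathcal S(\tau,t)\}\le B_{A'}^{\gamma}(t).
\end{equation*}
\end{lem}
\begin{proof}
The first inequality follows from Eqs.~\eqref{eq:backlog} and~\eqref{eq:valid}. For the second, the term with index $\tau$ is at most $y=A'(\tau_\delta,t)-Q^\gamma(\tau_\delta,t)$. With probability greater than $\gamma$ we have $S(\tau_\delta,t)\le Q^\gamma(\tau_\delta,t)$, and then the backlog under $A'$ is at least $y$.
\end{proof}
For example, the bound for traffic of constant rate $\rho$ is at all times at most the true $(1-\gamma)$-quantile for rate $\rho/(1-\delta)$.

The next lemma explains the assumptions and the two tolerances. It is proven in the appendix.
\begin{lem}[Necessity of the Conditions]
\label{lem:necessity}
Let $\varepsilon<1$. A scheme that finds a valid and tight curve with probability at least $2/3$ needs at least $T/3$ probes, for any number of phases, in each of these cases:
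\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item super-additivity is weakened to monotonicity of $S$ in the interval;
\item $S$ is admissible with $M>2T$, but $\delta=0$.
\end{enumerate}
Further, let $0<\delta\le1/2$ and $N=\lfloor\ln(\delta T)/(2\delta)\rfloor\ge1$. If $\gamma>\varepsilon/N$, there is a single random link for which no $\varepsilon$-valid and $(\gamma,\delta)$-tight curve exists.
\end{lem}

\section{Measurement-based Estimation in $r$ Phases}
\label{sec:estimation}
A small example shows the difficulty. A link has unlimited capacity in the first slot and capacity one afterwards. It is followed by a link of rate two. Then $S(0,t)=2t$ and $S(\tau,t)=t-\tau$ for $\tau\ge1$. The burst response suggests the service $2(t-\tau)$, which is not valid. Minimal probing~\cite{becker} sends $A(\tau)=2\tau$, observes $D(t)=t+1$, and returns $t+1-2\tau$. This is valid, but guarantees no service for any $\tau>t/2$.

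The main result of this section removes such errors for all admissible systems. Let $\Lambda=1+\lceil\log_2T\rceil$.

\begin{thm}[Sieve Probing]
\label{th:upper}
Let $r\ge1$, $\varepsilon,\delta,\eta\in(0,1)$, and
\begin{equation}
\gamma=\frac{\varepsilon\delta}{384\,r\Lambda^2}.
\label{eq:gamma}
\end{equation}
There is a deterministic $r$-phase scheme that uses
\begin{equation*}
O\biggl(\frac{r^4\,T^{2/(r(r+1))}}{\varepsilon\delta^2}\log^3T\,\log M\,\log\frac{rTM}{\delta\eta}\biggr)
\end{equation*}
probes and, for every admissible $S$, returns an $\varepsilon$-valid and $(\gamma,\delta)$-tight curve with probability at least $1-\eta$. The implied constant is absolute.
\end{thm}

To save probes, each probe has to test many intervals. This idea, applied on dyadic scales, is known from the recovery of hierarchical matrices from matrix-vector products~\cite{lin,halikias}. There, the interference between blocks is removed by subtraction or projection. Min-plus algebra has neither operation, so one burst must leave the system before the next can be measured. Where this happens depends on the unknown service. Our method finds suitable places by discarding slots that demonstrably have little service. Its statistical test is the usual one of successive elimination~\cite{evendar}. The new part is the design of the probes and the proof that the remaining slots can clear them.

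We define the sieve for single slots and unit data (Sec.~\ref{sec:sieve}) and analyze it (Sec.~\ref{sec:analysis}). We then apply it to all scales of time and data to prove Th.~\ref{th:upper} (Sec.~\ref{sec:curve}).

\subsection{Sieve Probing}
\label{sec:sieve}
Consider a super-additive process on $n\le T$ slots, not necessarily integer-valued. Slot $j$ is \emph{heavy} if $\mathsf P[S(j-1,j)<1]\le\gamma$. The goal is to send a burst into each heavy slot while the system is most likely empty.

Slot $j$ \emph{fails} under a probe if
\begin{equation}
D(j)<\min\{A(j),\,D(j-1)+1\}.
\label{eq:fail}
\end{equation}
Failure is observable. By Eq.~\eqref{eq:lower} it implies $S(j-1,j)<1$, whatever the backlog is.

The sieve maintains lists $\{1,\dots,n\}=\mathcal L_1\supseteq\dots\supseteq\mathcal L_r$. The slots of a list are given ranks $0,1,2,\dots$ in order of time. The \emph{train} $(x,p,o)$ is the probe that sends $x$ units in each listed slot whose rank is congruent to $o$ modulo $p$. Every train is sent $m$ times, where $m$ is specified later. Let
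\begin{equation}
q=\bigl\lceil3r^2\,T^{2/(r(r+1))}\bigr\rceil,\qquad g_k=q^{r-k}.
\label{eq:q}
\end{equation}

\subsubsection{Phase $k<r$}
Divide $\mathcal L_k$ into \emph{groups} of $g_k$ consecutive ranks, starting with rank zero. The last group may be smaller. Send the following trains on $\mathcal L_k$:
\begin{itemize}
\item the \emph{load probe} $A_*$, which is the train $(2,6qg_k,0)$;
\item the \emph{test probes} $A_o$ for $o=0,\dots,6q-1$, which are the trains $(1,6qg_k,og_k)$.
\end{itemize}
Exactly one test probe sends in the first slot of a given group. We call it the \emph{own} test probe of the slots in that group. Remove a slot if it fails in more than $2\gamma m$ repetitions of the load probe, or in more than $2\gamma m$ repetitions of its own test probe. The remaining slots form $\mathcal L_{k+1}$.

\subsubsection{Phase $r$}
Send the \emph{final trains} $(2,12q,o)$ on $\mathcal L_r$, for $o=0,\dots,12q-1$.

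The following intuition explains the exponent. Measure time by counting listed slots. Suppose that, on this clock, the system guarantees rate $\beta$ with latency $L$. A load probe of rate $\beta$ then has a backlog of about $\beta L$ at most. Where this backlog is present, each surviving slot delivers a unit, so that old data can account for at most $\beta L$ survivors. Where it is absent, the test probes certify a rate of about $q\beta$. One phase thus turns $(\beta,L)$ into $(q\beta,\beta L)$. The guarantee $(q^{-r},T)$ holds trivially at the start. After $r-1$ phases the rate is $1/q$ and the latency is $Tq^{-(r+\dots+2)}$. If $T\le q^{r(r+1)/2}$, bursts that are about $q$ listed slots apart no longer interfere.

\subsection{Service of the Remaining Slots}
\label{sec:analysis}
Fix the lists, and let $\nu_k(s,\tau)=|\mathcal L_k\cap(s,\tau]|$. For the analysis, we apply each probe separately to one and the same sample path of $S$. Let $\Phi_k(s,\tau)$ be the number of slots in $\mathcal L_{k+1}\cap(s,\tau]$ that fail on this path under the load probe or their own test probe of phase $k$.

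\begin{lem}[Survivors of One Phase]
\label{lem:count}
Let $k<r$, $g=g_k$, and let $B_*$ be the backlog of the load probe of phase $k$. On every sample path and for all $s\le\tau$,
\begin{equation*}
\nu_{k+1}(s,\tau)\le(g+1)S(s,\tau)+g+B_*(s)+\Phi_k(s,\tau).
\end{equation*}
\end{lem}
\begin{proof}
Consider the slots $j\in\mathcal L_{k+1}\cap(s,\tau]$ that are not counted by $\Phi_k$. There are two cases.

\emph{a) $A_*(j)-D_*(j-1)\ge1$.} As $j$ does not fail, $D_*(j)\ge D_*(j-1)+1$. By Eq.~\eqref{eq:upper}, the number of these slots is at most $D_*(\tau)-D_*(s)\le S(s,\tau)+B_*(s)$.

\emph{b) $A_*(j)-D_*(j-1)<1$.} Let $f$ be the first slot of the group of $j$, and $A_o$ its own test probe. We claim that all earlier test data have departed, i.e.,
\begin{equation}
D_o(j-1)\ge A_o(f-1).
\label{eq:clean}
\end{equation}
We check each term $A_o(u)+S(u,j-1)$ of Eq.~\eqref{eq:linear}. Only those $u$ matter for which the integer $z=A_o(f-1)-A_o(u)$ is positive. Since $A_o$ sends in slot $f$, the interval $(u,f-1]$ then contains $6qgz$ consecutive ranks of $\mathcal L_k$. Hence $A_*(u,j)\ge2z$, and Eq.~\eqref{eq:upper} gives
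\begin{equation*}
S(u,j-1)\ge D_*(j-1)-A_*(u)>2z-1\ge z.
\end{equation*}
This proves Eq.~\eqref{eq:clean}.

We have $A_o(j)=A_o(f-1)+1$, and $j$ does not fail under $A_o$. It follows that $D_o(j)\ge A_o(f-1)+1$, and so $S(f-1,j)\ge1$ by Eq.~\eqref{eq:upper}. Choose one slot of case b) from each group that has one. The intervals $(f-1,j]$ are disjoint, and all but at most one are contained in $(s,\tau]$. By super-additivity there are at most $S(s,\tau)+1$ such groups. Each has at most $g$ slots.
\end{proof}

A random system may have failures somewhere on almost every sample path. We therefore control them only as seen backwards from one time $t$. The induction allows a deficit in intervals far from $t$. This makes the failure probabilities of the phases add up rather than multiply.

\begin{lem}[Latency-rate Guarantee]
\label{lem:bootstrap}
Fix $t$ and a sample path with
\begin{equation}
\Phi_k(s,t)\le\tfrac12\nu_{k+1}(s,t)\quad\text{for all }k<r,\ s\le t.
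\label{eq:good}
\end{equation}
Then $S(s,t)\ge\nu_r(s,t)/(3q)-2$ for all $s\le t$.
\end{lem}
\begin{proof}
For $k=1,\dots,r$ we construct an additive function $d_k\ge\nu_k/(3qg_k)$ and a number $w_k$ such that
\begin{equation}
d_k(s,\tau)\le S(s,\tau)+w_k+k\,d_k(\tau,t)
\label{eq:invariant}
\end{equation}
for all $s\le\tau\le t$. For $k=1$, take $d_1=\nu_1/(3q^r)$ and $w_1=T/(3q^r)$.

Assume Eq.~\eqref{eq:invariant} for some $k<r$. Abbreviate $d=d_k$, $w=w_k$, $g=g_k$, and $\nu=\nu_{k+1}$. The load probe satisfies
\begin{equation*}
A_*(u,s)\le2\lceil\nu_k(u,s)/(6qg)\rceil\le d(u,s)+2.
\end{equation*}
Eqs.~\eqref{eq:backlog} and~\eqref{eq:invariant} thus give $B_*(s)\le2+w+k\,d(s,t)$. Eq.~\eqref{eq:good} gives $\Phi_k(s,\tau)\le\nu(s,t)/2$. Insert both into Lem.~\ref{lem:count}, split $(s,t]$ at $\tau$, and multiply by two:
\begin{multline*}
\nu(s,\tau)-2k\,d(s,\tau)\le2(g+1)S(s,\tau)\\
+2g+4+2w+\nu(\tau,t)+2k\,d(\tau,t).
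\end{multline*}
Add $\lambda=2r^2$ times Eq.~\eqref{eq:invariant}. With $e=\nu+(\lambda-2k)d$,
\begin{multline*}
e(s,\tau)\le(2g+2+\lambda)S(s,\tau)+2g+4+(\lambda+2)w\\
+\nu(\tau,t)+k(\lambda+2)d(\tau,t).
\end{multline*}
Since $k<r$, we have $\lambda\ge2k(k+2)$, which is equivalent to $k(\lambda+2)\le(k+1)(\lambda-2k)$. The last two terms are therefore at most $(k+1)e(\tau,t)$. Since $r\ge2$ here, we also have $g\ge q\ge3r^2\ge\lambda+4$. Dividing by $3g$ yields Eq.~\eqref{eq:invariant} for $k+1$ with
\begin{equation*}
d_{k+1}=\frac{e}{3g_k}\ge\frac{\nu_{k+1}}{3qg_{k+1}},\qquad w_{k+1}=1+\frac{r^2w_k}{g_k}.
\end{equation*}

Each factor $r^2/g_k$ is at most $1/3$. By Eq.~\eqref{eq:q}, $q^{r(r+1)/2}\ge Tr^{r(r+1)}$, so that
\begin{equation*}
w_r\le\frac32+\frac{T\,r^{2(r-1)}}{3q^{r(r+1)/2}}\le2.
\end{equation*}
The claim is Eq.~\eqref{eq:invariant} for $k=r$ and $\tau=t$.
\end{proof}

We use the Chernoff bounds in the following form~\cite[Ch.~4]{mitzenmacher}. If $X$ is binomial with $m$ trials and success probability $\pi$, and $a>0$, then
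\begin{equation}
\begin{aligned}
\pi\le a\ &\Rightarrow\ \mathsf P[X>2am]\le e^{-am/3},\\
\pi>4a\ &\Rightarrow\ \mathsf P[X\le2am]\le e^{-am/3}.
\end{aligned}
\label{eq:chernoff}
\end{equation}

\begin{lem}[Bursts Find an Empty System]
\label{lem:sieve}
Except with probability $2(r-1)Te^{-\gamma m/3}$, the list $\mathcal L_r$ contains all heavy slots and has the following property. For every $j\in\mathcal L_r$, the final train that sends in slot $j$ satisfies, on a new replica,
\begin{equation*}
\mathsf P[B(j-1)>0]\le32(r-1)\Lambda\gamma.
\end{equation*}
\end{lem}
\begin{proof}
Apply Eq.~\eqref{eq:chernoff} with $a=\gamma$ to the two tests of each slot in each phase, conditionally on the earlier phases. Outside an event of the stated probability, no heavy slot is removed. In addition, each slot of $\mathcal L_{k+1}$ has failure probability at most $4\gamma$ under each of its two probes of phase $k$. Fix such lists, draw a new replica, and let $t=j-1$.

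Suppose Eq.~\eqref{eq:good} is violated for some $k$ and $s$. Let $i=\lceil\log_2\nu_{k+1}(s,t)\rceil$. Consider the last $2^i$ slots of $\mathcal L_{k+1}$ up to $t$, or all of them if there are fewer. More than $2^i/4$ of them are counted by $\Phi_k$, whereas the expected number is at most $8\gamma2^i$. For given $k$ and $i$, this has probability at most $32\gamma$ by Markov's inequality. There are at most $(r-1)\Lambda$ pairs $(k,i)$.

Now let Eq.~\eqref{eq:good} hold. If the final train has $A(s,t)=2z>0$, then $\nu_r(s,t)\ge12qz$, because the train also sends in slot $t+1$. By Lem.~\ref{lem:bootstrap}, $S(s,t)\ge4z-2\ge2z$. Hence $B(t)=0$ by Eq.~\eqref{eq:backlog}.
\end{proof}

\subsection{Construction and Accuracy of the Estimate}
\label{sec:curve}
We now prove Th.~\ref{th:upper}.

\subsubsection{Scales}
Let $H=\lceil2/\delta\rceil\le3/\delta$. For $0\le i<\Lambda$ and $0\le h<H$, define a \emph{grid} $u_0<\dots<u_n=T$. It consists of $T$ and all $u\in[0,T)$ that are congruent to $h2^i$ modulo $H2^i$. For each grid with $n\ge1$ and each power of two $b\in[1,M]$, we run the sieve on the super-additive process
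\begin{equation*}
\widetilde S(j,j')=S(u_j,u_{j'})/b.
\end{equation*}
To send $x$ units in slot $j$ of $\widetilde S$, we send $xb$ bits in slot $u_{j-1}+1$ of the real system. The response of $\widetilde S$ is then $D(u_j)/b$. Indeed, moving $\tau$ up to the next grid point in Eq.~\eqref{eq:linear} leaves $A(\tau)$ unchanged and does not increase $S(\tau,u_j)$.

There are at most $J=H\Lambda(1+\lfloor\log_2M\rfloor)$ sieves. They use separate probes and share the $r$ phases. We set
\begin{equation*}
m=\lceil3\gamma^{-1}\ln(2rTJ/\eta)\rceil.
\end{equation*}
The total number of probes is at most $12qrJm$, which is the bound in Th.~\ref{th:upper}.

\subsubsection{Estimate}
Consider a sieve, a slot $j\in\mathcal L_r$, the time $u=u_{j-1}$, and any $t\in(u,u_j]$. Let $Z=D(t)-A(u)$ under the final train that sends in slot $j$. It is integer-valued, and by Eqs.~\eqref{eq:upper} and~\eqref{eq:lower}
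\begin{equation}
\begin{aligned}
Z&\le S(u,t)&&\text{always},\\
Z&\ge\min\{2b,S(u,t)\}&&\text{if }B(u)=0.
\end{aligned}
\label{eq:Z}
\end{equation}
Let $\xi=32r\Lambda\gamma$. We call the $(\lfloor2\xi m\rfloor+1)$th smallest of the $m$ samples of $Z$ a \emph{record} for $(u,t)$ and denote it by $\widehat Z$. The estimate $\mathcal S(\tau,t)$ is the maximum of zero and all records for pairs $(u,t)$ with $u\ge\tau$.

Let $x_1$ be the largest integer with $\mathsf P[Z<x_1]\le\xi$, and $x_2$ the smallest with $\mathsf P[Z<x_2]>4\xi$. By Eq.~\eqref{eq:chernoff},
\begin{equation}
x_1\le\widehat Z<x_2
\label{eq:record}
\end{equation}
except with probability $2e^{-\gamma m/3}$. Each sieve produces at most $T$ records. With probability at least $1-2rTJe^{-\gamma m/3}\ge1-\eta$, Eq.~\eqref{eq:record} thus holds for all records and the conclusion of Lem.~\ref{lem:sieve} holds for all sieves. We fix such an outcome.

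\subsubsection{Validity}
By Eqs.~\eqref{eq:Z} and~\eqref{eq:record}, each record satisfies $\mathsf P[S(u,t)<\widehat Z]\le4\xi$. For fixed $t$, each grid contributes at most one value of $u$. Apply the union bound to the largest record for each $u$. Except with probability $4\xi H\Lambda\le\varepsilon$, all records for $t$ satisfy $S(u,t)\ge\widehat Z$. Since $S(\tau,t)\ge S(u,t)$ for $\tau\le u$, Eq.~\eqref{eq:valid} follows.

\subsubsection{Tightness}
Fix $\tau<t$. Let $i\ge0$ be minimal with $t-\tau\le H2^i$, and let $u$ be the smallest multiple of $2^i$ with $u\ge\tau$. If $i=0$, then $u=\tau$. Otherwise $u-\tau<2^i<\delta(t-\tau)$. In both cases $u\le\tau_\delta<t$. Hence $u$ is a point $u_{j-1}$ of a grid of scale $i$, and $t\le u_j$.

Let $x=Q^\gamma(u,t)\ge Q^\gamma(\tau_\delta,t)$. If $x=0$, there is nothing to show. Otherwise choose the power of two $b$ with $b\le x<2b$. Slot $j$ is heavy in the sieve for this grid and this $b$, so that $j\in\mathcal L_r$. Eq.~\eqref{eq:Z} and Lem.~\ref{lem:sieve} give
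\begin{equation*}
\mathsf P[Z<x]\le\gamma+32(r-1)\Lambda\gamma\le\xi.
\end{equation*}
Thus $\mathcal S(\tau,t)\ge\widehat Z\ge x_1\ge x$. This proves Eq.~\eqref{eq:tight} and completes the proof of Th.~\ref{th:upper}.\qed

\section{Fundamental Limits of Probing}
\label{sec:limits}
We now show that the exponent of Th.~\ref{th:upper} is inherent. Adversaries that commit to an input one round at a time go back to parallel comparison problems~\cite{valiant}. Trade-offs between rounds and queries are also known for linear queries~\cite{assadi,chakrabarti}. Our adversary relies on a queueing effect: a probe learns nothing about spare capacity of a link while that link is empty, or while the next link is saturated.

\begin{thm}[Lower Bounds]
\label{th:lower}
Let $0<\varepsilon\le1/2$ and $\gamma,\delta\in[0,1)$. Consider networks of a time-variant work-conserving link followed by a constant rate link, with integer capacities and $S\le T^2$. Suppose that an $r$-phase scheme with $K$ probes returns an $\varepsilon$-valid and $(\gamma,\delta)$-tight curve with probability at least $2/3$ for each such network.
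\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item If the scheme is deterministic, then
\begin{equation*}
K>\tfrac1{192}\,T^{2/(r(r+1))}.
\end{equation*}
This holds even if only non-random capacities are allowed.
\item If the capacities of the first link may be random, then every scheme, including a randomized one, has
\begin{equation*}
K>\frac1{48\varepsilon}\biggl(\frac{T^{1/(2^r-1)}}{1024}-1\biggr).
\end{equation*}
\end{enumerate}
\end{thm}

Together, the two theorems give the trade-off.
\begin{cor}[Probes and Phases]
\label{cor:tradeoff}
Consider admissible systems with $M=T^2$. Fix $\delta\in(0,1)$ and $\eta=1/3$, let $\varepsilon\le1/2$, and take $\gamma$ from Eq.~\eqref{eq:gamma}. As $T\to\infty$, the following hold.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item For fixed $r$ and $\varepsilon$, the best deterministic scheme uses $T^{2/(r(r+1))}$ probes, up to a polylogarithmic factor.
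\item The best schemes with one and two phases, randomized or not, use $T/\varepsilon$ and $T^{1/3}/\varepsilon$ probes, respectively, up to a factor polylogarithmic in $T$.
\item For fixed $\varepsilon$, $\Theta(\sqrt{\log T/\log\log T})$ phases are necessary and sufficient for a deterministic scheme to use $(\log T)^{O(1)}$ probes.
\end{enumerate}
\end{cor}
\begin{proof}
Parts i) and ii) are immediate. For iii), $r=\lceil\sqrt{\ln T/\ln\ln T}\rceil$ gives $T^{2/(r(r+1))}\le\ln^2T$. Conversely, Th.~\ref{th:lower} requires $r(r+1)>2\ln T/\ln(192K)$.
\end{proof}

We first construct the adversary for one phase (Sec.~\ref{sec:hidden}). We then iterate it to prove part i) (Sec.~\ref{sec:deterministic}) and part ii) (Sec.~\ref{sec:randomized}) of Th.~\ref{th:lower}.

\subsection{Hidden Capacity}
\label{sec:hidden}
Let the first link have capacity $c(j)$ in slot $j$, and let the second have rate $R$. The network service process is
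\begin{equation*}
S_c(\tau,t)=\min_{u\in[\tau,t]}\biggl\{\sum_{j=\tau+1}^uc(j)+R(t-u)\biggr\}.
\end{equation*}
In particular, $S_c\le RT$ and $S_c(j-1,j)=\min\{c(j),R\}$. We allow $c(j)=\infty$, since replacing this value by $RT$ does not change $S_c$. The departures $F$ of the first link and $D$ of the network start at zero and obey
\begin{equation}
\begin{aligned}
F(j)&=\min\{A(j),\,F(j-1)+c(j)\},\\
D(j)&=\min\{F(j),\,D(j-1)+R\}.
\end{aligned}
\label{eq:links}
\end{equation}

A set of slots is \emph{hidden} from a probe under $c$ if no increase of $c$ on that set changes the response. A \emph{state of length $\ell$ and level $\beta$} is a triple $(c,W,U)$ with the following properties. $W$ is an interval of $\ell$ slots, $U\subseteq W$, $c=\beta$ on $U$, and $c\le\beta$ on all slots between $\min U$ and $\max U$.

Let $\ell'$ divide $\ell$, and let $\beta<\beta'\le R$. Divide $W$ into blocks of $\ell'$ consecutive slots. For a block $W'$, define $c'$ by raising $c$ to $\infty$ in the first and the last slot of $U\cap W'$, and to $\beta'$ in the other slots of $U\cap W'$.

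\begin{lem}[Hidden Capacity]
\label{lem:hidden}
For any $\kappa$ probes, each block $W'$ has a set $U'\subseteq U\cap W'$ that is hidden from all of them under $c'$, such that $(c',W',U')$ is a state of length $\ell'$ and level $\beta'$. Averaged over the blocks, $|(U\cap W')\setminus U'|/\ell'$ is at most
\begin{equation}
\frac2{\ell'}+\kappa\biggl(\frac\beta{\beta'}+\frac{2R\ell'}{\beta'\ell}\biggr).
\label{eq:loss}
\end{equation}
\end{lem}
\begin{proof}
If $|U\cap W'|\le2$, take $U'=\emptyset$. For any other block, let $u<v$ be the first and the last slot of $U\cap W'$. Let $s=\min U-1$. A probe $A$ \emph{floods} the block if $A(s,u)\ge\beta\ell+R\ell'$.

Suppose it does. The capacities in $(s,u-1]$ are at most $\beta$, so that $D(u-1)\le F(u-1)\le A(s)+\beta\ell$. Since $c'(u)=\infty$, we get $F(u)=A(u)\ge D(u-1)+R\ell'$. The second link therefore delivers exactly $R$ in each of the slots $u,\dots,v$. Also, $F(v)=A(v)$. By Eq.~\eqref{eq:links}, the entire response is independent of the capacities strictly between $u$ and $v$.

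Suppose it does not. Call a slot $j\in U$ with $u<j<v$ \emph{busy} if $F(j)<A(j)$ under $c'$. By induction in Eq.~\eqref{eq:links}, raising capacities in slots where $F(j)=A(j)$ leaves $F$, and hence $D$, unchanged.

Let $U'$ consist of the slots of $U$ strictly between $u$ and $v$ that are not busy for any probe that does not flood the block. This set is hidden from all $\kappa$ probes. It defines a state, because $c'\le\beta'$ strictly between $u$ and $v$.

It remains to count the busy slots of one probe. The first link serves $\beta'$ in each of them, and $F(u)=A(u)$. A block thus has at most $A(u,v)/\beta'$ busy slots. Consider the last block that is not flooded, and let $u^*$ be its slot $u$. It has at most $\ell'\le R\ell'/\beta'$ busy slots. The intervals $(u,v]$ of the earlier blocks are disjoint subsets of $(s,u^*]$, and $A(s,u^*)<\beta\ell+R\ell'$. In total, the probe has at most $(\beta\ell+2R\ell')/\beta'$ busy slots. Summing over the probes, adding two slots per block, and dividing by $\ell$ gives Eq.~\eqref{eq:loss}.
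\end{proof}

\subsection{Deterministic Schemes}
\label{sec:deterministic}
Let $p=12K$ and suppose $16p\le T^{2/(r(r+1))}$. Set $R=2p^{r-1}$, $\beta_0=0$, $\ell_r=8$, and for $k=1,\dots,r$
\begin{equation*}
\beta_k=p^{k-1},\qquad\ell_{k-1}=2p^{r-k+1}\ell_k.
\end{equation*}
Then $R\le\ell_0=8\cdot2^rp^{r(r+1)/2}\le(16p)^{r(r+1)/2}\le T$. Start with $c_0=0$ and $U_0=W_0=\{1,\dots,\ell_0\}$.

In phase $k$, the scheme presents $\kappa_k$ probes. Apply Lem.~\ref{lem:hidden} with $\ell'=\ell_k$ and $\beta'=\beta_k$. Choose the block with the largest $U'$, call the new state $(c_k,W_k,U_k)$, and answer according to $c_k$. Eq.~\eqref{eq:loss} is at most $2/\ell_k+3\kappa_k/p$. The average of $|U_{k-1}\cap W'|/\ell_k$ over the blocks is $|U_{k-1}|/\ell_{k-1}$. Consequently,
\begin{equation*}
\frac{|U_r|}{\ell_r}\ge1-\sum_{k=1}^r\frac2{\ell_k}-\frac{3K}p\ge1-\frac12-\frac14>0.
\end{equation*}

Pick $j\in U_r$, and obtain $c_r^+$ from $c_r$ by raising the capacity of slot $j$ to $\infty$. For every $k$, both functions arise from $c_k$ by increases on $U_k$. Both therefore produce all the answers that were given, and the scheme returns the same $\mathcal S$ for both. Validity for $c_r$ requires $\mathcal S(j-1,j)\le\beta_r=R/2$. Tightness for $c_r^+$ requires $\mathcal S(j-1,j)\ge R$, since $\lfloor\delta\rfloor=0$. This contradiction proves Th.~\ref{th:lower}~i).\qed

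\subsection{Randomized Schemes}
\label{sec:randomized}
Now the network has to be chosen independently of the probes. Let $p=\lceil48\varepsilon K\rceil$. It suffices to rule out $1024p\le T^{1/(2^r-1)}$, so we assume this inequality. Set $\ell_{r+1}=1$, $\ell_r=32$, $\beta_0=0$, and for $k=1,\dots,r$
\begin{equation*}
\ell_{k-1}=p\ell_k^2,\qquad R=\ell_1/\ell_2,\qquad\beta_k=R\ell_{k+1}/\ell_k.
\end{equation*}
Then $R\le\ell_0=(32p)^{2^r}/p\le(1024p)^{2^r-1}\le T$. The levels are integers, since $\beta_1=1$ and $\beta_k=p\ell_{k+1}\beta_{k-1}$ for $k\ge2$. With these parameters, Eq.~\eqref{eq:loss} at step $k$ is at most
\begin{equation}
2/\ell_k+3\kappa/(p\ell_{k+1}).
\label{eq:lossrandom}
\end{equation}

\subsubsection{The Network}
Let $W_0=\{1,\dots,\ell_0\}$. For $k=1,\dots,r+1$, draw $W_k$ uniformly from the blocks of length $\ell_k$ in $W_{k-1}$. Write $W_{r+1}=\{j\}$. Start from $c=0$. For $k=1,\dots,r$, raise $c$ to $\infty$ in the two end slots of $W_k$ and to at least $\beta_k$ in between. Finally, draw a fair bit $\theta$, and raise $c(j)$ to $\infty$ if $\theta=1$.

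These draws are made once and define a random network as follows. Each replica is \emph{slow} with probability $2\varepsilon$, and then has capacities $c$. Otherwise all capacities of the first link are infinite.

\subsubsection{A Reference Experiment}
We run the scheme with the same random numbers, the same blocks, and the same choices of slow replicas, but answer the slow probes as in Sec.~\ref{sec:deterministic}. That is, we start from $c_0=0$ and $U_0=W_0$. In phase $k$ we apply Lem.~\ref{lem:hidden} to the $\kappa_k$ slow probes, move to the state $(c_k,W_k,U_k)$ of the drawn block, and answer according to $c_k$. This experiment does not depend on $\theta$, and $\sum_k\mathsf E[\kappa_k]\le2\varepsilon K$.

Let $G$ be the event that $W_{k+1}\subseteq U_k$ for all $k=1,\dots,r$. If this first fails at $k$, then $W_{k+1}$ meets $(U_{k-1}\cap W_k)\setminus U_k$. The block $W_k$ is uniform given the previous state and the slow probes of phase $k$, and $W_{k+1}$ is uniform given the experiment up to phase $k$. The probability of this event is thus at most $\ell_{k+1}$ times the expectation of Eq.~\eqref{eq:lossrandom}. Hence
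\begin{equation*}
1-\mathsf P[G]\le\sum_{k=1}^r\frac{2\ell_{k+1}}{\ell_k}+\frac{6\varepsilon K}p\le\frac17+\frac18<\frac13.
\end{equation*}

On $G$, the function $c$ arises from each $c_k$ by increases on $U_k$, for either value of $\theta$. By induction over the phases, the real and the reference experiment then have the same responses and the same output. If $\theta=0$, then $S(j-1,j)=\beta_r=R/32$ with probability $2\varepsilon$, and validity requires $\mathcal S(j-1,j)\le R/32$. If $\theta=1$, then $S(j-1,j)=R$ always, and tightness requires $\mathcal S(j-1,j)\ge R$. So on $G$ the output is correct for at most one value of $\theta$.

Averaged over the networks, the success probability is at most $1-\mathsf P[G]/2<2/3$. This contradiction proves Th.~\ref{th:lower}~ii).\qed

\section{Conclusions}
\label{sec:conclusion}
Super-additivity causes the error of burst probing, but it also lets one probe measure many intervals. Using this property, sieve probing estimates the whole non-stationary service curve of any admissible system, up to a relative tolerance in time and a logarithmic margin in probability. For deterministic schemes with $r$ phases, the optimal exponent of the horizon is $2/(r(r+1))$. For two phases, $T^{1/3}/\varepsilon$ probes are optimal up to logarithms, even with randomization.

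For randomized schemes with $r\ge3$, we have only located the exponent between $1/(2^r-1)$ and $2/(r(r+1))$. The constants and logarithmic factors of Th.~\ref{th:upper} are large, and the method has not been evaluated experimentally. Finally, the results rely on linearity and do not cover packet loss or first-come first-served multiplexing with cross traffic.

\section*{Appendix}
\setcounter{subsubsection}{0}
\subsubsection{Proof of Lem.~\ref{lem:necessity}, Cases i) and ii)}
In each case we give a non-random system $S_0$ and $T$ alternatives with two properties. No curve is valid and tight for both $S_0$ and an alternative. Each probe distinguishes $S_0$ from at most one alternative. For a uniformly chosen alternative, a scheme with $K$ probes then gives the same output as for $S_0$ with probability at least $1-K/T$. Success with probability $2/3$ on both requires $K\ge T/3$.

i) Let $S_0(\tau,t)=2$ for all $\tau<t$. Alternative $j\in\{1,\dots,T\}$ lowers $S(j-1,j)$ to one. All these functions are monotone. Tightness for $S_0$ contradicts validity for the alternative at $(j-1,j)$. The responses differ only if $A(j-1)+1<\min\{A(j),2\}$. This requires $A(j-1)<1<A(j)$, which holds for at most one $j$.

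ii) Let $S_0(\tau,t)=0$ for $t<T$ and $S_0(\tau,T)=2(T-\tau)$. Alternative $j\in\{0,\dots,T-1\}$ raises $S(j,T)$ by one. All these functions are super-additive. For $\delta=0$, validity for $S_0$ contradicts tightness for the alternative at $(j,T)$. The responses differ only if $j$ is the unique minimizer of $A(\tau)+S_0(\tau,T)$.\qed

\subsubsection{Proof of Lem.~\ref{lem:necessity}, Bound on $\gamma$}
Let $y_0=0$, and let $y_i$ be the smallest integer with $(1-\delta)y_i>y_{i-1}$. Since $y_i\le y_{i-1}/(1-\delta)+1$, we have $y_N<e^{2\delta N}/\delta\le T$.

Consider a link with capacity one in each slot, and $N$ disjoint events of probability $\min\{\gamma,1/N\}$ each. On event $i$, the capacity of $(T-y_i,T-y_{i-1}]$ is moved to slot $T-y_i$. For any $y$, at most one of the events makes $S(T-y,T)$ smaller than $y$, so that $Q^\gamma(T-y,T)\ge y$. A tight curve therefore has
\begin{equation*}
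\mathcal S(T-y_i,T)\ge(1-\delta)y_i>y_{i-1}.
\end{equation*}
On event $i$, however, $S(T-y_i,T)=y_{i-1}$. The curve is thus violated at time $T$ with probability at least $\min\{N\gamma,1\}>\varepsilon$.\qed

\end{document}
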